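# Tractable Objectives for Conference Paper Assignment: Dichotomies and a Characterization of Order Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lian, Mattei, Noble and Walsh showed that papers can be assigned to reviewers in polynomial time so as to maximize a sum of order weighted averages (Σ-OWA). We prove a converse. Fix the reviewer load $k\ge2$, and let utilities be all positive or all negative. Suppose that we maximize the sum, over reviewers, of a symmetric, continuous, non-decreasing function of their $k$ utilities, and that the ranking of outcomes does not depend on the unit of utility. Then either the objective is a Σ-OWA with non-increasing weights, applied to a power or the logarithm of the utilities, or it is NP-hard to maximize.

For fixed loads and with conflicts of interest allowed, we also classify all separable objectives on finitely many bid levels. Among objectives that depend on the distribution of bundles across reviewers, we classify all continuous ones on three levels and all smooth ones on real utilities. In these two classes, the objectives that are not NP-hard can be maximized exactly in randomized polynomial time for each fixed set of levels.

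## 1 Introduction

A program chair who has collected bids must decide what the assignment of papers should optimize. Total utility is easy to maximize, but it can leave some reviewers with nothing they want to read. The utility of the worst-off reviewer is NP-hard to maximize as soon as there are three bid levels [10].

Lian et al. [15] proposed a compromise. They sort each reviewer's utilities, multiply them by non-increasing weights, and add the results over all reviewers. This Σ-OWA objective spreads desirable papers among the reviewers, and a minimum cost flow maximizes it. They closed by asking for characterizations of good OWA vectors and for a treatment of papers as chores.

Behind their proposal lies a broader question: *which objectives can a chair afford to optimize?* Σ-OWA was found by analogy with proportional approval voting, and one might expect many other tractable compromises, some of them fairer. We show that, under standard requirements on a welfare function, there are no others.

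**Contributions.** Throughout, the load $k\geq2$ is fixed, algorithms may add and compare values of the objective, and conflicts of interest are allowed unless we say otherwise.

- Our main result (Theorem 2) concerns separable, continuous, monotone objectives that are independent of the unit of utility, for goods or for chores. Each is either a Σ-OWA on power or logarithmic utilities, or NP-hard. For strictly monotone objectives the hardness needs no conflicts. If the origin of the utility scale is also irrelevant, exactly the objectives of [15] remain.
- The proof starts from a dichotomy for separable objectives on finitely many levels. Those with a certain exchange property are polynomial, and all others are NP-hard (Theorem 1).
- We then drop separability. On three levels, as in yes/maybe/no bidding, we classify every continuous function of the distribution of bundles (Theorem 3). On real utilities we classify every smooth one (Theorem 4). The positive cases have an exact randomized algorithm for each fixed finite set of levels.
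- On any finite set of levels, we determine which continuously differentiable objectives can be approximated arbitrarily well by a lottery over assignments (Theorem 5).

Each hardness result also rules out approximation within some additive constant.

## 2 Preliminaries

We speak of agents and objects in place of reviewers and papers. Fix a load $k\ge2$ and a set $R$ of *levels*, which may be abstract ranks or real utilities.

### 2.1 Capacities and Feasible Assignments

An instance has $n$ agents and a set of objects. Agent $i$ has a set of acceptable objects and gives each acceptable object $o$ a level $u_i(o)\in R$. Her other objects are *conflicts*. An assignment is *feasible* if every agent receives exactly $k$ distinct acceptable objects, and every object $o$ goes to between $c_{\min}(o)$ and $c_{\max}(o)$ agents.

This covers the agent capacities of [15], up to the bound $k$. An agent who should receive between $l$ and $h\le k$ objects is given $k-l$ private objects of utility $0$, of which $k-h$ are mandatory.

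### 2.2 Evaluating Bundles and Assignments

The *signature* of a bundle is the multiset of its $k$ levels. We write multisets as products: $y^2z$ contains $y$ twice and $z$ once, and $\tau ab$ is $\tau$ with $a$ and $b$ added. Let $S(R)$ be the set of signatures. A function on $S(R)$ is the same thing as a symmetric function on $R^k$. For real levels, $x_{(1)}\ge\dots\ge x_{(k)}$ are the sorted entries of $x$.

The *profile* $\mu(A)$ of an assignment $A$ records the fraction of agents with each signature. For finite $R$, profiles lie in the simplex $\mathcal P(R)$ with vertices $e_\sigma$, $\sigma\in S(R)$. An *objective* is a real function $\Phi$ of the profile.

> **Max-$\Phi$**
>
> *Input:* An instance with load $k$ and levels in $R$.
>
> *Question:* Find a feasible assignment $A$ that maximizes $\Phi(\mu(A))$.

An objective is *separable* if $\Phi(\mu)=\langle f,\mu\rangle$ for a function $f$ on signatures, and we then write Max-$f$. Σ-OWA is the case $f(x)=\sum_j\alpha_jx_{(j)}$ with $\alpha_1\ge\dots\ge\alpha_k\ge0$. Nash welfare is the case $f(x)=\log\sum_jx_j$.

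The objective is not part of the input. Algorithms may add and compare its values at unit cost; for a rational-valued $f$ on finitely many levels this is ordinary polynomial time. We call Max-$\Phi$ *gap-hard* if, for some constants $\theta$ and $\delta>0$, it is NP-hard to distinguish feasible instances with optimum at least $\theta$ from those with optimum at most $\theta-\delta$.

## 3 Background and Related Work

The complexity of paper assignment has mostly been studied one objective at a time. Garg et al. [10] showed that leximin assignment is polynomial for two ranks and NP-hard for three, and Lian et al. [15] showed that Σ-OWA is polynomial. Later work approximates max-min fairness [22] or aims at approximate envy-freeness [19]. Skowron et al. [21] study OWA objectives when all agents share one set of items. We know of no earlier result that derives the OWA form from tractability.

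Our exchange property is the local axiom for the valuated matroids of Dress and Wenzel [6] and for Murota's M-concave functions [18]. We use three known facts.

- **(M1)** On all $k$-subsets, or all $k$-multisets, of a finite set, the local exchange inequality (1) below implies M-concavity [18, Theorem 6.4].
- **(M2)** A valuated matroid can be maximized over its common bases with a second matroid using polynomially many additions, comparisons and oracle calls [17].
- **(M3)** The maximizers of an M-concave function minus a linear function form an integrally convex set. That is, each point $m$ of their convex hull is a convex combination of maximizers that differ from $m$ by less than $1$ in every coordinate [18, Chapters 4 and 6].

The positive half of Theorem 1 is a direct application of this theory. Its negative half is a computational counterpart of the maximal domain theorem of Gul and Stacchetti [12], and is in the spirit of the hardness results of Feder [7] and of Cooper and Živný [3]. The dichotomy for valued constraint satisfaction [13] does not apply here, because each agent–object variable occurs only in the constraint of its agent and that of its object.

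The first step in the proof of Theorem 2 is the classical derivation of power functions from scale invariance [20]. Its local-to-global step is inspired by the avalanche principle of Goldstein and Schlag [11]. On three levels, functions with the exchange property are the hives of Knutson and Tao [14]. Our grid network uses the encoding of a hive by its mixed differences, as in Danilov and Koshevoy [5]. Berstein and Onn [1] used exact matching [2, 16] to optimize nonlinear functions of a few linear weights. We adapt that idea to profiles, which are not linear in the assignment.

## 4 The Exchange Property

A *quartet* consists of a multiset $\tau$ of $k-2$ levels and four further levels $a,b,c,d$, with repetitions allowed. A function $f$ has the *exchange property* if every quartet satisfies

$$f(\tau ab)+f(\tau cd)\le\max\{f(\tau ac)+f(\tau bd),\ f(\tau ad)+f(\tau bc)\}.\tag{1}$$

Equivalently, the largest of the three sums is always attained at least twice. A special case of (1) is

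$$f(\tau yy)+f(\tau wz)\le f(\tau yw)+f(\tau yz).\tag{2}$$

**Example 1.** Let $k=2$ and $R=\{0,1,2\}$. Two agents may hold $\{1,1\}$ and $\{0,2\}$, or they may hold $\{0,1\}$ and $\{1,2\}$. The OWA with weights $(1,\frac12)$ gives both outcomes the value $3.5$. The square root of total utility prefers the first, more equal, outcome, since $2\sqrt2>1+\sqrt3$. It therefore violates (2).

All our hardness results come from one reduction. For a quartet, put

$$v_1=e_{\tau ac}+e_{\tau bd}-e_{\tau ab}-e_{\tau cd},\qquad v_2=e_{\tau ad}+e_{\tau bc}-e_{\tau ab}-e_{\tau cd}.$$

**Lemma 1.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Fix a finite $R$, a quartet, a rational $\mu\in\mathcal P(R)$, and a rational $t>0$ with $\mu\ge t(e_{\tau ab}+e_{\tau cd})$. It is NP-hard to distinguish feasible instances in which*

- **(Y)** *some feasible assignment has profile $\mu$, from those in which*
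- **(N)** *every feasible assignment has profile $\mu+s_1v_1+s_2v_2$ with $s_1,s_2\ge0$ and $\gamma t\le s_1+s_2\le t$.*

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which a fixed fraction of the clauses must fail, even with five occurrences per variable [8]. Apply the standard replacement of a clause $x\vee y\vee z$ by the exactly-one constraints $(\neg x,w_1,w_2)$, $(y,w_2,w_3)$, $(\neg z,w_3,w_4)$, with fresh variables $w_i$. This gives $m$ constraints with at most five occurrences per variable. Either all can be satisfied, or every truth assignment violates at least $\gamma_0m$ of them, for an absolute $\gamma_0>0$.

We build a *core* instance with $n_0=6m$ agents. Every agent has $k-2$ mandatory private objects with levels $\tau$. Each other object has one of four *types* $a,b,c,d$, and has that level for every agent who accepts it. Types are distinguished even when their levels coincide.

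A variable $x$ with $h$ occurrences has agents $1,\dots,2h$, indexed cyclically. Odd agents stand for $x$ and even agents for $\neg x$. Agents $2r-1$ and $2r$ are *partners* and belong to the $r$th occurrence. Partners share one $a$-object and one $d$-object, and agents $2r$ and $2r+1$ share one $c$-object. Each of these objects needs exactly one agent.

Each constraint has two $b$-objects. The first needs exactly one agent and is acceptable to the three agents who stand for the constraint's literals at these occurrences. The second needs exactly two agents and is acceptable to their three partners.

Thus every agent accepts one object of each type and must receive two of the four. The core is feasible. Give the first $b$-object of each constraint to any of its three agents, and the second to the partners of the other two. In every pair, give the $d$-object to the partner without a $b$-object. Give the $a$-objects to odd agents and the $c$-objects to even agents.

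Call an agent *pure* if she receives types $ab$ or $cd$, and *mixed* otherwise. Given a satisfying truth assignment, give $ab$ to the agents of true literals and $cd$ to the others. This is feasible, and all agents are pure.

Conversely, if all agents of $x$ are pure, the $a$- and $c$-objects force $ab$ and $cd$ to alternate around the cycle. Set $x$ true if its odd agents hold $ab$. A constraint whose variables have only pure agents is then satisfied, because of its first $b$-object. So in the unsatisfiable case at least $\gamma_0m/5=\gamma n_0$ agents are mixed, where $\gamma=\gamma_0/30$.

Every type is handed out exactly $n_0/2$ times. Comparing the total for $a$ and $b$ with the total for $c$ and $d$ shows that equally many agents hold $ab$ and $cd$. The same is true for $ac$ and $bd$, and for $ad$ and $bc$.

Finally, take a constant number of copies of the core and add agents who have $k$ mandatory private objects. Choose the numbers so that core agents form a fraction $2t$ of all agents and the added agents contribute $\mu-t(e_{\tau ab}+e_{\tau cd})$ to the profile. This gives (Y) and (N). ∎

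**Lemma 2.** *Let $R$ be finite and let $\Phi$ be continuously differentiable on $\mathcal P(R)$. If some gradient $\nabla\Phi(\mu)$, viewed as a function on signatures, violates (1), then Max-$\Phi$ is gap-hard.*

*Proof.* A violation means that $\langle\nabla\Phi(\mu),v_i\rangle<0$ for $i=1,2$. By continuity we may take $\mu$ rational and in the relative interior, with both quantities at most $-\delta<0$ near $\mu$. For small rational $t$, all profiles in (N) have value at most $\Phi(\mu)-\delta\gamma t$. ∎

**Theorem 1.** *Let $R$ be finite. If $f$ has the exchange property, Max-$f$ is solvable in polynomial time. Otherwise it is gap-hard.*

*Proof.* Hardness follows from Lemma 2. If (1) holds, then by (M1) $f$ induces a valuated matroid on the $k$-subsets of each agent's acceptable objects. Take the direct sum over all agents. The sets of $nk$ acceptable pairs that respect the object capacities, if there are any, are the bases of a generalized partition matroid. The common bases are the feasible assignments, so (M2) applies. ∎

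### 4.1 Hardness Without Conflicts

The reduction uses many conflicts. On a fixed finite set of levels they can matter, since a bottom level that is freely available leads to general factor problems [4]. For strictly increasing functions of real utilities they can be removed.

**Proposition 1.** *Let $I$ be an open interval. Let $F:I^k\to\mathbb R$ be symmetric, continuous and strictly increasing in each argument, and suppose that it violates (1). Then Max-$F$ is gap-hard on some set of at most $k+3$ levels, even if every agent accepts every object.*

*Proof.* Let a violation lie in $[l,r]\subset I$. By continuity there is a largest $r^*\in[l,r)$ such that (1) holds on $[l,r^*]$. Fix $z\in I$ with $z<l$. By compactness there is $\delta>0$ such that, within $[z,r]^k$, lowering one entry from $[l,r]$ to $z$ lowers $F$ by at least $\delta$. Put $\eta=\delta/(20k+8)$.

Let $F'$ be $F$ applied after capping each entry at $r^*$. It has the exchange property on $[l,r]$. Choose $r'\in(r^*,r]$ with $|F-F'|\le\eta$ on $[l,r']^k$, and a quartet in $[l,r']$ on which $F$ violates (1). Regard its $k+2$ entries as distinct types, and regard $F$ and $F'$ as functions on $k$-multisets of types.

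*Prices.* Let $m_0$ be the midpoint of $\tau ab$ and $\tau cd$. A supporting hyperplane of the concave envelope of $F'$ at $m_0$ gives additive prices $\psi$ on types such that $\max(F'-\psi)=0$ and $m_0$ is a convex combination of maximizers. By (M1) and (M3), these maximizers can be chosen among the six multisets in (1). So both members of one of the three pairings are maximizers.

Put $g=F-\psi$ and $2U=g(\tau ab)+g(\tau cd)$. This pairing has the strictly largest sum, so $U\ge-\eta$. Hence $g\le\eta\le U+2\eta$ everywhere.

Adding $\frac\theta2(1,1,-1,-1)$ to the prices of $(a,b,c,d)$ transfers $\theta$ from $g(\tau ab)$ to $g(\tau cd)$ and leaves the other four values unchanged. The other two pairings admit similar transfers. With three transfers, each of size at most $3\eta$, we obtain $g(\tau ab)=g(\tau cd)=U$ while the four mixed values are at most $U-\kappa$, for some $\kappa>0$. Afterwards $g\le U+(5k+2)\eta=U+\delta/4$ everywhere.

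*The reduction.* Take the core of Lemma 1 and give every conflict the level $z$. In a feasible assignment, call a pair *stray* if it was a conflict. Let $J$ be the number of stray pairs, and $M$ the number of agents who hold one of their four mixed bundles of the core. An agent who holds none of her six core bundles has a stray object or has lost a private object, so there are at most $2J$ such agents. Total value minus total price is therefore at most

$$n_0U+2J\cdot\delta/4-J\delta-\kappa M=n_0U-J\delta/2-\kappa M.$$

The total price is the same for all feasible assignments, and a satisfiable formula attains $n_0U$.

Now read off a truth assignment as before. A constraint can fail only if one of its $b$-objects is in a stray pair, or one of its variables has an agent who is not pure or a shared object in a stray pair. Thus $5(3J+M)\ge\gamma_0m$ in the unsatisfiable case, which gives a constant gap. ∎

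## 5 A Characterization of Σ-OWA Assignments

Let $I=(0,\infty)$ if the objects are goods, and $I=(-\infty,0)$ if they are chores. Call $F:I^k\to\mathbb R$ *scale-free* if, for all $\lambda>0$, all $n$, and all $x^1,\dots,x^n,y^1,\dots,y^n\in I^k$,

$$\sum_iF(x^i)\ge\sum_iF(y^i)\iff\sum_iF(\lambda x^i)\ge\sum_iF(\lambda y^i).$$

Define increasing functions on $I$ by $\varphi_q(x)=\operatorname{sgn}(x)|x|^q/q$ for $q\ne0$, and $\varphi_0(x)=\operatorname{sgn}(x)\log|x|$.

**Theorem 2.** *Let $F:I^k\to\mathbb R$ be symmetric, continuous, non-decreasing and scale-free. If*

$$F(x)=c_0+\sum_{j=1}^k\alpha_j\,\varphi_q(x_{(j)})\tag{3}$$

*for some real $c_0,q$ and some $\alpha_1\ge\dots\ge\alpha_k\ge0$, then Max-$F$ is solvable in polynomial time. Otherwise it is gap-hard on some set of at most $k+2$ levels. In the latter case, if $F$ is strictly increasing in each argument, it is also gap-hard without conflicts on at most $k+3$ levels.*

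We first show that a function with the exchange property is close to an OWA as soon as it is close on multisets with two values.

**Lemma 3.** *Let $H$ have the exchange property on an interval.*

(a) *For all levels $y,z$, all $0\le r\le r'\le m\le k$, and every multiset $\rho$ of size $k-m$,*

$$H(y^{r'}z^{m-r'}\rho)-H(y^rz^{m-r}\rho)\le H(y^{r'}z^{k-r'})-H(y^rz^{k-r}).$$

(b) *Let $L(x)=\sum_j\alpha_jx_{(j)}$. If $|H-L|\le\eta$ on multisets with at most two distinct values, then $|H-L|\le2k\eta$ on all multisets from the interval.*

*Proof.* By (2), $H(\tau wy)-H(\tau wz)\le H(\tau zy)-H(\tau zz)$. So the gain from changing one $z$ into $y$ does not decrease when another entry is replaced by $z$. Replace the entries of $\rho$ one at a time, and sum over the $r'-r$ changes. This proves (a).

For (b), put $E=H-L$. Write a multiset with at least three values as $y^rz^{m-r}\rho$, where $y>z$ are its two largest values and all entries of $\rho$ are smaller. For these $y,z,\rho$, the function $L$ satisfies (a) with equality. Subtracting gives

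$$E(y^m\rho)-2\eta\le E(y^rz^{m-r}\rho)\le E(z^m\rho)+2\eta.$$

The two outer multisets have one distinct value fewer, so (b) follows by induction. ∎

*Proof of Theorem 2.* If (3) holds, apply the algorithm of [15] to the utilities $\varphi_q(u_i(o))$. Loads are exact, so these may first be shifted to be positive. If $F$ violates (1), apply Theorem 1 and Proposition 1. It remains to show that a non-constant $F$ with the exchange property has the form (3).

**Step 1: normalization.** Fix $x^0,x^1$ with $F(x^1)>F(x^0)$. Comparisons of sums with equally many terms determine the ratio $(F(x)-F(x^0))/(F(x^1)-F(x^0))$ for every $x$. Hence

$$F(\lambda x)=\xi(\lambda)F(x)+\zeta(\lambda),$$

where $\xi>0$ and $\zeta$ are continuous. Composing two scalings gives $\xi(\lambda\lambda')=\xi(\lambda)\xi(\lambda')$ and $\zeta(\lambda\lambda')=\xi(\lambda)\zeta(\lambda')+\zeta(\lambda)$. So $\xi(\lambda)=\lambda^q$ for some $q$. If $q\neq0$, symmetry in $\lambda,\lambda'$ gives $\zeta(\lambda)=c_0(1-\lambda^q)$. If $q=0$, then $\zeta$ is a multiple of $\log\lambda$.

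In both cases $F(x,\dots,x)=c_0+c_1\varphi_q(x)$ for constants $c_0,c_1$. We have $c_1>0$, since $F$ is monotone and not constant. Define

$$H(\varphi_q(x_1),\dots,\varphi_q(x_k))=(F(x)-c_0)/c_1.$$

Then $H$ is continuous and non-decreasing, has the exchange property, and satisfies $H(z,\dots,z)=z$. It commutes with positive dilations if $q\ne0$, and with translations if $q=0$.

The interval $\varphi_q(I)$ is $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$. Parametrize it by $z_t=e^t$, $z_t=-e^{-t}$ or $z_t=t$, respectively. For every $s$, the map $z_t\mapsto z_{t+s}$ is affine and commutes with $H$. We must show that $H$ is an OWA with non-increasing, non-negative weights.

**Step 2: the weights.** Write $D_j(y,z)=H(y^jz^{k-j})$. By Step 1 there are continuous functions $\beta_j:(0,\infty)\to[0,1]$ such that

$$D_j(y,z)=z+(y-z)\beta_j(t)\qquad\text{whenever } y=z_{s+t},\ z=z_s.$$

For each $t$, the sequence $\beta_0(t),\dots,\beta_k(t)$ is non-decreasing and runs from $0$ to $1$. By (2) it is concave.

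Lemma 3(a) gives $D_j(x,z)-D_j(y,z)\le D_j(x,y)-y$. So if $[0,t]$ is cut into pieces of lengths $t_i$, then $\beta_j(t)$ is at most the average of the $\beta_j(t_i)$, weighted by the increments of $z_\cdot$ on the pieces. Use pieces of length $s$ and one shorter remainder, whose weight vanishes as $s\to0$. This gives $\beta_j(t)\le\liminf_{s\to0}\beta_j(s)$ for all $t$. Consequently

$$W_j:=\lim_{s\to0}\beta_j(s)$$

exists and equals $\sup_t\beta_j(t)$.

The weights $\alpha_j=W_j-W_{j-1}$ are non-negative, non-increasing and sum to $1$. Let $L$ be their OWA, and put

$$\varepsilon(t)=\max_j\sup_{0<s\le t}\,(W_j-\beta_j(s)).$$

This function is continuous and non-decreasing, and tends to $0$ as $t\to0$. By Lemma 3(b),

$$|H-L|\le2k\,\varepsilon(t)\,(z_t-z_0)\quad\text{on }[z_0,z_t]^k.\tag{4}$$

**Step 3: a small error is zero.** Call $j\in\{1,\dots,k-1\}$ a *corner* if $\alpha_j>\alpha_{j+1}$. Let $\delta$ be the smallest of these positive differences, or $1$ if there is no corner. Fix $T>0$. We claim that

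$$t\le T\ \text{ and }\ 24k\,\varepsilon(t)<\delta e^{-T}\quad\Longrightarrow\quad\varepsilon(t)=0.\tag{5}$$

Let $j$ be a corner. Take integers $2\le m<M$, let $s=t/M$, and put

$$(a,b,c,d)=(z_{(m+1)s},\,z_{ms},\,z_s,\,z_0).$$

The derivative of $z_\cdot$ varies by a factor of at most $e^T$ on $[0,T]$, so $b-c\ge e^{-T}(a-d)/3$. By (4), $|H-L|<\delta(b-c)/4$ on $[d,a]^k$.

Let $\tau$ have $j-1$ entries from $\{a,b\}$ and $k-j-1$ entries from $\{c,d\}$. On $[d,a]^k$ we have

$$L(x)=d+\int_d^aW_{N_x(\theta)}\,\mathrm d\theta,$$

where $N_x(\theta)$ counts the entries of $x$ above $\theta$. Compare the three pairings in (1). Thresholds $\theta$ in $(d,c)$ or $(b,a)$ contribute equally to all three. For $\theta\in(c,b)$, the pairing $\tau ab,\tau cd$ contributes $W_{j+1}+W_{j-1}$, while each of the others contributes $2W_j$. So under $L$ the first pairing falls short of the others by at least $\delta(b-c)$.

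The first pairing is therefore strictly the smallest under $H$ as well. The exchange property now forces an exact equality between the other two:

$$H(\tau ac)+H(\tau bd)=H(\tau ad)+H(\tau bc).$$

Sum this over $\tau=a^rb^{j-1-r}c^{k-j-1-r'}d^{r'}$ for $0\le r<j$ and $0\le r'<k-j$. The sum telescopes to

$$D_j(a,d)-D_j(b,d)=D_j(a,c)-D_j(b,c).\tag{6}$$

For $1\le m<M$, define the slope

$$h_m=\frac{D_j(z_{(m+1)s},z_0)-D_j(z_{ms},z_0)}{z_{(m+1)s}-z_{ms}}.$$

Divide (6) by $a-b$. The left side becomes $h_m$. The right side becomes $h_{m-1}$, by shifting all parameters down by $s$. Hence $h_1=\dots=h_{M-1}$, and

$$(z_t-z_0)\beta_j(t)=(z_s-z_0)\beta_j(s)+(z_t-z_s)h_1.$$

As $M\to\infty$,

$$h_1=\frac{(z_{2s}-z_0)\beta_j(2s)-(z_s-z_0)\beta_j(s)}{z_{2s}-z_s}\longrightarrow 2W_j-W_j=W_j.$$

Thus $\beta_j(t)=W_j$ at every corner, and also at $j=0$ and $j=k$. Between consecutive such indices, $W_j$ is affine in $j$, while $\beta_j(t)$ is concave in $j$ and at most $W_j$. So equality holds for all $j$. The same argument applies to every smaller $t$, which proves (5).

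**Step 4: conclusion.** On $(0,T]$, the continuous function $\varepsilon$ tends to $0$ at the left end, and by (5) it takes no small positive value. It therefore vanishes there. Since $T$ is arbitrary, (4) gives $H=L$ whenever all entries are at least $z_0$. Both functions commute with the shifts $z_t\mapsto z_{t+s}$, so $H=L$ everywhere. This is (3). ∎

**Corollary 1.** *Let $F$ satisfy the hypotheses of Theorem 2. Suppose that its comparisons of sums are also unchanged when any constant $t\in I$ is added to all utilities. Then either $F$ is, up to an additive constant, an OWA with non-increasing non-negative weights, or Max-$F$ is gap-hard.*

*Proof.* Let $F$ be non-constant and of the form (3). As in Step 1, $\varphi_q(x+t)$ is an affine function of $\varphi_q(x)$. Differentiating shows that $((x+t)/x)^{q-1}$ is constant in $x$, so $q=1$. ∎

### 5.1 Chores and the Role of Scale

For chores it is tempting to give the greatest weight to a reviewer's most unpleasant paper. Theorem 2 shows that every such OWA is gap-hard unless all its weights are equal. The tractable objectives give the worst chore the smallest weight and each further chore at least as much. When $q>0$ and empty places have utility $0$, this penalizes long lists of papers.

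The scale-free assumption cannot simply be dropped. For $k=2$, the function $x+y+\frac12|\sin x-\sin y|$ is continuous and strictly increasing, and is not of the form (3). It has the exchange property, because distances on a line satisfy (1).

## 6 An Algorithm for Non-Separable Objectives

Many fairness objectives, such as Gini welfare, are not separable. For $y\notin\{w,z\}$, define the *spreading vector*

$$v=e_{\tau yw}+e_{\tau yz}-e_{\tau yy}-e_{\tau wz}.$$

It describes two agents with a common part $\tau$ who trade so that each ends up with one of the two extra copies of $y$. Call $\Phi$ *spread-monotone* if $\Phi(\mu+sv)\ge\Phi(\mu)$ whenever $v$ is a spreading vector, $s\ge0$, and both points lie in $\mathcal P(R)$.

**Theorem 3.** *Let $|R|\le3$ and let $\Phi$ be continuous on $\mathcal P(R)$. If $\Phi$ is spread-monotone, Max-$\Phi$ can be solved exactly in randomized polynomial time. Otherwise it is gap-hard.*

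Like Lian et al., we attach a flow network to each agent. Our arc weights are vectors, so that one network serves a whole class $C$ of functions at once.

A *gadget* is an acyclic network with unit capacities, one entry for each level, and one exit. It has a weight in $\mathbb Z^{S(R)}$ on each arc, and an offset in $\mathbb Z^{S(R)}$. A *$\sigma$-flow* is an integral flow to the exit in which each entry supplies the multiplicity of its level in $\sigma$. Its weight $w$ is the offset plus the weights of the arcs it uses. The gadget *represents* $C$ if, for every signature $\sigma$:

- every $\sigma$-flow has $\langle f,w\rangle\le f(\sigma)$ for all $f\in C$;
- some $\sigma$-flow, called *tight*, attains equality for all $f\in C$.

**Lemma 4.** *Let $R$ be finite and let a gadget represent $C$. In randomized polynomial time one can list feasible assignments so that, with high probability, for every feasible $A^*$ some listed $A$ satisfies $\langle f,\mu(A)-\mu(A^*)\rangle\ge0$ for all $f\in C$.*

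*Proof.* Join a source to each object $o$ with bounds $c_{\min}(o)$ and $\min(c_{\max}(o),n)$. Give each agent a copy of the gadget whose exit demands $k$ units. For each acceptable pair $(i,o)$, add a unit arc from $o$ to entry $u_i(o)$ of agent $i$. An integral flow is a feasible assignment together with a $\sigma$-flow for each agent's signature $\sigma$.

The total weight has a fixed number of coordinates, each of size $O(n)$. So it has polynomially many possible values, and it can be encoded additively as a polynomially bounded integer. For each value, we find a flow of exactly that weight, if one exists, and list its assignment.

This search is an exact matching problem. Remove the lower bounds by adjusting supplies, and split all arcs into unit arcs. Form a bipartite graph with one vertex per arc on one side, and $\operatorname{indeg}(u)+\operatorname{supply}(u)$ copies of each node $u$ on the other. Match an arc to a copy of its tail, with its weight, if it is used, and to a copy of its head, with weight zero, if it is not. Perfect matchings correspond to flows. For polynomially bounded weights, a perfect matching of prescribed weight can be found in randomized polynomial time [2, 16]. Repetition makes the total error probability small.

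Given $A^*$, use tight flows for all agents, and let $w^*$ be their total weight. The assignment $A$ listed for $w^*$ satisfies $n\langle f,\mu(A)\rangle\ge\langle f,w^*\rangle=n\langle f,\mu(A^*)\rangle$ for all $f\in C$. ∎

For ordered levels, call $f$ *positional* if $f(x)=\sum_jf_j(x_{(j)})$, where each $f_j-f_{j+1}$ is non-decreasing.

**Lemma 5.** *(a) For finite ordered $R$, a gadget represents the positional functions. (b) For $|R|=3$, a gadget represents the functions that satisfy (2).*

*Proof.* We specify each weight as an integer linear form in $f$.

(a) This is essentially the network of [15]. Let $z=\min R$. There are $k$ slots, each with one arc to the exit. The arc from entry $y$ to slot $j$ has weight $f(y^jz^{k-j})-f(y^{j-1}z^{k-j+1})=f_j(y)-f_j(z)$, and the offset is $f(z^k)$. Swapping two levels that are out of order never lowers the value. So the sorted flow is optimal, and its value is $f(\sigma)$.

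(b) Let the levels be $X,Y,Z$, and write $f(i,j)=f(X^iY^jZ^{k-i-j})$. Put

$$P(i,j)=f(i,j)-f(i-1,j),\qquad Q(i,j)=f(i,j)-f(i,j-1).$$

A *cell* is a pair $(i,j)$ with $i,j\ge1$ and $i+j\le k$. At each cell, (2) with repeated level $Z$, $X$ and $Y$ gives

$$\begin{gathered}s(i,j):=P(i,j-1)-P(i,j)=Q(i-1,j)-Q(i,j)\ge0,\\ P(i+1,j-1)\le P(i,j),\qquad Q(i-1,j+1)\le Q(i,j).\end{gathered}\tag{7}$$

In particular, $P$ and $Q$ are non-increasing in each argument.

*The network.* Each cell has an in-node and an out-node, joined by two parallel arcs of weights $0$ and $-s(i,j)$. For $1\le i\le k$, *column* $i$ runs from entry $X$ through the cells $(i,1),\dots,(i,k-i)$ to the exit, and its first arc has weight $P(i,0)$. For $1\le j\le k$, *row* $j$ runs from entry $Y$ through $(1,j),\dots,(k-j,j)$ to the exit, and its first arc has weight $Q(0,j)$. Entry $Z$ has $k$ arcs to the exit. All other weights are zero, and the offset is $f(0,0)$.

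Let $\sigma=X^xY^yZ^{k-x-y}$. Send flow along the first $x$ columns and the first $y$ rows, using the free arc in each cell that is visited once. The value is

$$f(0,0)+\sum_{i\le x}P(i,0)+\sum_{j\le y}Q(0,j)-\sum_{i\le x,\,j\le y}s(i,j)=f(x,y).$$

We show that this flow is optimal. If $x=0$ or $y=0$, this follows from $s\ge0$ and the monotonicity of $P$ and $Q$. Otherwise subtract a linear function from $f$ so that $P(x,y)=Q(x,y)=0$. This changes all $\sigma$-flows equally. Then (7) yields the following, wherever the terms are defined.

1. $P(i,j)\ge0$ and $Q(i,j)\ge0$ for $i\le x$ and $j\le y$.
2. $Q(i,j)\le Q(i+j-y,y)\le0$ for $j\ge y$ and $i+j\ge x+y$.
3. $P(x+1,j-1)\le Q(x,j)$ for $1\le j\le y$.

For the third fact, the right side minus the left equals $f(x,j)-f(x+1,j-1)$. This is non-increasing in $j$ by the last inequality of (7), and non-negative at $j=y$ by the middle one.

*Potentials.* Write $t^+=\max(t,0)$. Associate the pair $(P,Q)=(P(i,j-1),Q(i-1,j))$ with the in-node of cell $(i,j)$, and $(P,Q)=(P(i,j),Q(i,j))$ with its out-node. Give each of these nodes the potential

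$$\pi=\begin{cases}\min(P,Q)&i\le x,\ j\le y,\\ P^+&i>x,\ j\le y,\\ Q^+&i\le x,\ j>y,\\ 0&i>x,\ j>y.\end{cases}$$

The entries and the exit have potential $0$. By the optimality criterion for flows [9], it suffices that $\pi(\text{tail})+\text{weight}$, the *tail value* of an arc, is at least $\pi(\text{head})$ on used arcs and at most $\pi(\text{head})$ on unused arcs.

Across a cell, $\pi$ drops by exactly $s(i,j)$ if the cell is visited twice, by an amount in $[0,s(i,j)]$ if it is visited once, and by $0$ otherwise. So the criterion holds inside cells. It is trivial on the arcs from $Z$. By symmetry it remains to check the arc of row $j$ from position $i$ to position $i+1$, where position $0$ is the entry and position $k-j+1$ is the exit.

Suppose $j\le y$, so that the arc is used.

- If $i<x$, the tail value is $\min(P(i,j),Q(i,j))$, or $Q(0,j)$ when $i=0$. The head has potential $\min(P(i+1,j-1),Q(i,j))$, which is no larger by (7).
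- If $i=x$, the tail value is $\min(P(x,j),Q(x,j))$, and the head has potential $0$ or $P(x+1,j-1)^+$. Use (7) and facts 1 and 3.
- If $i>x$, the tail value is $P(i,j)^+$, and the head has potential $0$ or $P(i+1,j-1)^+$. Use (7).

Suppose $j>y$, so that the arc is unused. If $i>x$, both sides are $0$. If $i\le x$, the tail value is at most $Q(i,j)^+$. This equals the head's potential if $i<x$ and the head is a cell. In the remaining cases the head has potential $0$ and $i+j\ge x+y$, so fact 2 applies. ∎

*Proof of Theorem 3.* One level is trivial. Let $C$ be the cone of functions satisfying (2), that is, with $\langle f,v\rangle\ge0$ for all spreading vectors $v$. For two levels these are the positional functions. So Lemma 5 provides a gadget for $C$ when $|R|$ is $2$ or $3$.

Suppose that $\Phi$ is spread-monotone, and output the best assignment on the list of Lemma 4. Let $A^*$ be optimal and let $A$ be the corresponding listed assignment. By Farkas' lemma, $\mu(A)-\mu(A^*)$ is a non-negative combination of spreading vectors.

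Mix both profiles with the uniform profile in the same small proportion, so that the segment between them lies in the relative interior. Split the combination into many equal rounds and apply its terms one at a time. With enough rounds, this walk stays in the simplex, and $\Phi$ never decreases along it. Letting the proportion tend to $0$ gives $\Phi(\mu(A))\ge\Phi(\mu(A^*))$.

Now suppose that $\Phi(\mu+s_0v)<\Phi(\mu)$ for a spreading vector $v$ and some $s_0>0$. By continuity we may assume that both points are in the relative interior. Let $\mu'$ be the last maximizer of $\Phi$ on the segment from $\mu$ to $\mu+s_0v$. It is not the endpoint $\mu+s_0v$. So for small rational $t>0$, compactness gives $\delta>0$ with

$$\Phi(\mu'+sv)<\Phi(\mu')-\delta\quad\text{for all }s\in[\gamma t,t].$$

This persists when $\mu'$ is moved to a nearby rational profile. Apply Lemma 1 to the quartet $(\tau,y,y,w,z)$, for which $v_1=v_2=v$. Its hypothesis holds because $\mu'+tv\ge0$. ∎

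The theorem separates two kinds of fairness. The experiments in [15] measure how evenly the top-ranked papers are distributed. A spreading move either equalizes two agents' counts of such papers or leaves the distribution of counts unchanged. So on three levels, every continuous, weakly inequality-averse function of this distribution, such as its Gini welfare, can be maximized in randomized polynomial time. Inequality in total utility behaves differently.

**Corollary 2.** *Let $R=\{0,1,2\}$, and let $\Phi$ be continuous and depend only on the distribution of total utilities. Suppose that, for some distribution and some $2\le h\le2k-2$, moving equal masses from $h-1$ and $h+1$ to $h$ strictly raises $\Phi$. Then Max-$\Phi$ is gap-hard.*

*Proof.* Choose $\tau$ with sum $h-2$, and realize the moved mass by equal amounts of $\tau11$ and $\tau02$. Spreading these to $\tau10$ and $\tau12$ undoes the move and lowers $\Phi$. ∎

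### 6.1 Generalizations

We give two extensions to more levels. First, let $I$ be an open interval and let $\Phi$ be defined on all finitely supported profiles over $I$. Call $\Phi$ *smooth* if for each $\mu$ there is a symmetric function $F_\mu$ on $I^k$ such that:

- $F_\mu$ is continuous, and twice continuously differentiable at points with distinct coordinates;
- for every finite $R\subset I$, $\Phi$ is continuously differentiable on $\mathcal P(R)$, with gradient $F_\mu$ at $\mu$.

The mean and the variance of total utility are smooth, as is any continuously differentiable function of finitely many Σ-OWA values.

**Theorem 4.** *Let $\Phi$ be smooth. If every $F_\mu$ is positional, then for each fixed finite $R\subset I$, Max-$\Phi$ can be solved exactly in randomized polynomial time. Otherwise it is gap-hard for some finite $R\subset I$.*

*Proof.* In the first case, apply Lemmas 4 and 5(a). For an optimal $A^*$ and its listed $A$, the derivative of $\Phi$ along the segment from $\mu(A^*)$ to $\mu(A)$ is non-negative. So $A$ is optimal.

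For the second case, by Lemma 2 it suffices to show that $F=F_\mu$ is positional whenever it has the exchange property. Fix $\tau$ with distinct entries and put $G(a,b)=F(\tau ab)$. Suppose that the mixed derivative $G_{12}$ is nonzero at a point where all $k$ entries are distinct. It then has constant sign on a small open rectangle around that point.

Take $(a,b)$ and $(a',b')$ in this rectangle with $a>a'$ and $(b-b')G_{12}>0$. Then $G(a,b)+G(a',b')>G(a,b')+G(a',b)$, so the exchange property forces

$$G(a,b)+G(a',b')=G(a,a')+G(b,b').$$

With $a',b'$ fixed, this writes $G(a,b)$ on an open set as a function of $a$ plus a function of $b$. That contradicts $G_{12}\ne0$.

So all mixed derivatives of $F$ vanish on the convex region $x_1>\dots>x_k$, and $F=\sum_jf_j(x_j)$ there, with continuous $f_j$. By continuity the formula extends to ties. Finally, for $x>y$, inequality (2) with $\tau=x^{j-1}y^{k-j-1}$ gives $F(\tau xx)+F(\tau yy)\le2F(\tau xy)$. This says that $f_j(y)-f_{j+1}(y)\le f_j(x)-f_{j+1}(x)$. ∎

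Second, consider any finite set of abstract levels, and evaluate a lottery over assignments by applying $\Phi$ to its expected profile.

**Theorem 5.** *Let $R$ be finite and let $\Phi$ be continuously differentiable on $\mathcal P(R)$. If every gradient of $\Phi$ has the exchange property, then for each fixed $\epsilon>0$, a lottery within $\epsilon$ of the best lottery can be found in deterministic polynomial time. Otherwise the problem is gap-hard, both for lotteries and for assignments.*

*Proof.* The proof of Lemma 2 applies to lotteries, because the set of profiles in (N) is convex.

Functions with the exchange property form a finite union of rational polyhedral cones. So we can fix finitely many rational such functions $f_1,\dots,f_r$ with every gradient within $\epsilon/3$ of one of them in the maximum norm. Solve each Max-$f_l$ by Theorem 1. Let $K'$ be the convex hull of the resulting profiles, and $K$ the convex hull of all feasible profiles. Every gradient $g$ satisfies

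$$\max_{\nu'\in K'}\langle g,\nu'\rangle\ge\max_{\nu\in K}\langle g,\nu\rangle-2\epsilon/3.$$

The function $V(t)=\max\{\Phi((1-t)\nu+t\nu'):\nu\in K,\ \nu'\in K'\}$ is Lipschitz on $[0,1]$. Let $t\in(0,1)$ be a point of differentiability, let $\nu,\nu'$ attain the maximum, and let $g$ be the gradient at $(1-t)\nu+t\nu'$. By first-order optimality, $\nu$ maximizes $\langle g,\cdot\rangle$ over $K$, and $\nu'$ maximizes it over $K'$.

Since $V(s)\ge\Phi((1-s)\nu+s\nu')$ with equality at $s=t$, we get $V'(t)=\langle g,\nu'-\nu\rangle\ge-2\epsilon/3$. Integrating gives $\max_{K'}\Phi\ge\max_K\Phi-2\epsilon/3$. Searching a fixed, sufficiently fine grid of mixtures of the $r$ assignments loses at most another $\epsilon/3$. ∎

## 7 Conclusions

Among separable, continuous, monotone and scale-free objectives, for goods or for chores, only Σ-OWA on power or logarithmic utilities escapes NP-hardness. A chair who accepts these requirements and wants an efficient exact algorithm has only the weights and one exponent left to choose. Dropping separability adds objectives such as the Gini welfare of the counts of top-ranked papers under three-level bidding.

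Several questions remain. The exponent in the running time of Lemma 4 grows with $k$ and $|R|$, so Theorems 3 and 4 do not yet give practical algorithms. For four or more abstract levels, Theorem 5 gives only approximately optimal lotteries, and we do not know whether its hypothesis allows exact optimization over assignments. It would also be interesting to extend Theorem 2 to bundles that mix goods and chores.
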